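# A Short Proof for Covariance-Assisted Learning with Instance-Dependent Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A loss that is robust to class-dependent label noise can fail when the noise rate varies between instances. Zhu, Liu and Liu showed that, for peer loss, the effect of this variation consists of two covariance terms, and that subtracting them recovers the Bayes optimal classifier. We give a short, self-contained proof of both statements. With labels in $\{-1,+1\}$, the corrected risk is a difference of two covariances that share the same third moment. That moment cancels, and both statements can be read off from what remains. The proof also gives a necessary and sufficient condition for each. We further derive the multi-class extension and the two accompanying error bounds, and show that the bound for estimated labels needs an additional hypothesis.

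## 1. Introduction

Classifiers are often trained on labels supplied by people, who make more mistakes on some examples than on others. Such instance-dependent label noise (IDN) is not covered by guarantees that assume one noise rate per class, including those of peer loss [7]. Zhu, Liu and Liu [11] addressed this with *Covariance-Assisted Learning* (CAL). Their main result has two parts. The noisy peer risk decouples into a multiple of the noise-free peer risk and two covariance terms [11, Theorem 2]. Once these terms are subtracted, the minimizer is Bayes optimal [11, Theorem 3].

The only earlier proof that we know is the original one. It splits the noisy risk into four terms, rewrites three of them, and recombines the results. Optimality then rests on a separate lemma, proved by contradiction through a long expansion in class-wise error rates. In this paper, we compute the corrected risk directly from the identity

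$$
\operatorname{Cov}(A,BC)-\operatorname{Cov}(B,AC)=\mathbb E[B]\,\mathbb E[AC]-\mathbb E[A]\,\mathbb E[BC],
$$

which holds because $\mathbb E[ABC]$ cancels. Our contributions are the following.

1. We obtain both parts of the main result from this cancellation. The four-term split, the class-wise expansion and the argument by contradiction are no longer needed. Appendices A.1, B.1 and B.2, read consecutively, are the entire proof, and they invoke no earlier result.
2. We find the exact condition under which each part holds. The setting of [11] satisfies both conditions.
3. We give short proofs of the multi-class extension and of the error bound for uncorrected peer loss.
4. We show that the secondary bound for estimated labels [11, Theorem 4] can fail if only their overall accuracy is known. We prove it, with a smaller constant, under an independence hypothesis.

Our theorems and corollary are numbered to match their counterparts in [11].

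### 1.1 Related Works

The ingredients other than the cancellation are familiar in this area.

**Peer loss and correlation.** Liu and Guo [7] derived peer loss from the correlated agreement mechanism [4, 9]. They noted that its expectation compares a joint probability with a product of marginals, and our Lemma 1 is this observation in $\pm1$ notation. Kong [6] made a similar remark about binary determinant mutual information. Chen et al. [2] also isolate a single covariance in the risk, for a different learning problem.

**Peer loss as a weighted risk.** Under class-dependent noise, minimizing peer risk amounts to minimizing the sum of the two class-wise errors [7, Lemma 3]. Bakshi and Maity [1, Appendix D] give a related weighted form of the empirical peer risk. These facts could replace the optimality lemma of [11], but the decoupling would still need its own proof.

**Instance-dependent noise.** Our formula for the conditional mean of the noisy label is a form of Lemma 1 of Menon, van Rooyen and Natarajan [8]. Minimizing a risk by a pointwise choice of sign is the standard argument for Bayes classifiers. Other decompositions under IDN are due to Cheng et al. [3], for a regularized cross-entropy, and to Toner and Storkey [10, Lemma C.2], for symmetric noise. The CAL objective and the decoupling formulas are due to [11].

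## 2. Preliminaries

We work with population risks. Labels lie in $\{-1,+1\}$ except in Corollary 1. For a measurable classifier $f$, write $F:=f(X)$ for its prediction on the feature $X$, and let $\mathbf 1(u,v):=\mathbf 1\{u\ne v\}$ be the 0-1 loss.

**Bayes optimal label.** Let $f^*$ be the Bayes optimal classifier and $Y^*:=f^*(X)$. As in [7], both classes are assumed to occur, so $p^*:=\mathbb P(Y^*=+1)\in(0,1)$. The risk $R(f):=\mathbb E[\mathbf 1(F,Y^*)]$ is minimized exactly when $F=Y^*$ almost surely.

**Noise rates.** Given $X$, the noisy label $\widetilde Y$ differs from $Y^*$ with probability $e_+(X)$ if $Y^*=+1$, and with probability $e_-(X)$ if $Y^*=-1$. The two rates are arbitrary measurable functions with values in $[0,1]$. Put

$$
e_\pm:=\mathbb E[e_\pm(X)],\qquad Z_1:=1-e_+(X)-e_-(X),\qquad Z_2:=e_+(X)-e_-(X).
$$

**Average noise rates.** In [11], the symbols $e_\pm$ denote both these averages (Section 4.1 there) and the class-wise error rates (Section 3.3 there):

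$$
e_+=\mathbb P(\widetilde Y=-1\mid Y^*=+1),\qquad e_-=\mathbb P(\widetilde Y=+1\mid Y^*=-1). \tag{1}
$$

The original proof uses this convention in its Terms C and D. Eq. (1) says that $\mathbb E[e_\pm(X)\mid Y^*=\pm1]=\mathbb E[e_\pm(X)]$. Since $Y^*$ takes two values, each rate is then uncorrelated with $Y^*$, and so

$$
\operatorname{Cov}(Z_1,Y^*)=0. \tag{2}
$$

The convention does not restrict the distribution of the data. The value of $e_+(x)$ has no effect where $f^*(x)=-1$. Setting it there to $\mathbb P(\widetilde Y=-1\mid Y^*=+1)$, and treating $e_-(x)$ likewise, gives (1). We assume (1) only where we say so.

**Peer loss.** For a loss $\ell$ and a label $V$, the peer risk is

$$
\mathbb E[\ell_{\mathrm{PL}}(F,V)]:=\mathbb E[\ell(F,V)]-\mathbb E[\ell(F,V')],
$$

where $V'$ has the distribution of $V$ and is independent of $X$. For the 0-1 loss we write $\mathbf 1_{\mathrm{PL}}$.

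**Goal.** We wish to evaluate and minimize the CAL risk of [11],

$$
R_{\mathrm{CAL}}(f):=\mathbb E[\mathbf 1_{\mathrm{PL}}(F,\widetilde Y)]-\operatorname{Cov}\big(Z_1,\mathbf 1(F,Y^*)\big)-\operatorname{Cov}\big(Z_2,\mathbf 1(F,-1)\big). \tag{3}
$$

## 3. Peer Loss as a Covariance

We first put the peer risk in the same form as the two correction terms (Section 3.1). We then state what it achieves without them (Section 3.2).

### 3.1 Rewriting the Peer Risk

The following lemma is proved in Appendix A.1.

**Lemma 1 (Covariance form of peer loss).** *For every classifier $f$,*

$$
\mathbb E[\mathbf 1_{\mathrm{PL}}(F,Y^*)]=-\tfrac12\operatorname{Cov}(F,Y^*),\qquad
\mathbb E[\mathbf 1_{\mathrm{PL}}(F,\widetilde Y)]=-\tfrac12\operatorname{Cov}(F,\,Z_1Y^*-Z_2).
$$

On average, the noise multiplies the label by $Z_1$ and shifts it by $-Z_2$. When these are constants, the covariance is merely rescaled, which is the invariance property of [7].

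### 3.2 Peer Loss without Correction

Let $\epsilon_\pm$ satisfy $\mathbb E|e_\pm(X)-e_\pm|\le\epsilon_\pm$. The next bound is proved in Appendix B.3 and is not needed for the main result.

**Theorem 1 (Error of uncorrected peer loss).** *If $e_++e_-<1$, every minimizer $f$ of $\mathbb E[\mathbf 1_{\mathrm{PL}}(F,\widetilde Y)]$ satisfies*

$$
R(f)\le\frac{2(\epsilon_++\epsilon_-)}{1-e_+-e_-}+2|p^*-0.5|\cdot R(f).
$$

Using $R(f)\le1$ on the right gives [11, Theorem 1].

## 4. Covariance-Assisted Learning in Closed Form

By Lemma 1, all three terms of (3) are covariances. Combining them gives a closed form, from which we obtain the decoupling (Section 4.1) and optimality (Section 4.2). Section 4.3 treats estimated labels.

### 4.1 Cancelling the Third Moment

The first part of the main result is proved in Appendix B.1.

**Theorem 2 (Closed form and decoupling).** *For every classifier $f$,*

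$$
2R_{\mathrm{CAL}}(f)=\mathbb E[F]\,\mathbb E[Z_1Y^*]-\mathbb E[Z_1]\,\mathbb E[FY^*]. \tag{4}
$$

*Consequently, under convention (1), every $f$ satisfies*

$$
\begin{aligned}
\mathbb E[\mathbf 1_{\mathrm{PL}}(F,\widetilde Y)]={}&(1-e_+-e_-)\,\mathbb E[\mathbf 1_{\mathrm{PL}}(F,Y^*)]\\
&+\operatorname{Cov}\big(Z_1,\mathbf 1(F,Y^*)\big)+\operatorname{Cov}\big(Z_2,\mathbf 1(F,-1)\big).
\end{aligned} \tag{5}
$$

*For arbitrary noise rates, (5) holds for every $f$ if and only if (2) holds.*

Eq. (5) is [11, Theorem 2]. Eq. (4) explains why the correction works: the prediction and the noise rates no longer appear inside the same expectation.

Now consider $K$ classes. Let $T_{i,j}(X)$ be the probability, given $X$, that the Bayes optimal label $i$ is observed as $j$. Let $T_{i,j}:=\mathbb E[T_{i,j}(X)\mid Y^*=i]$, which is the average used in [3] and in the proof of [11, Corollary 1]. We reprove that corollary in Appendix C.1.

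**Corollary 1 (Multi-class decoupling).** *Suppose $T_{i,j}=e_j$ whenever $i\ne j$, and each $\ell(F,j)$ is integrable. Then*

$$
\mathbb E[\ell_{\mathrm{PL}}(F,\widetilde Y)]=\Big(1-\sum_{i=1}^K e_i\Big)\mathbb E[\ell_{\mathrm{PL}}(F,Y^*)]+\sum_{j=1}^K\mathbb E\Big[\operatorname{Cov}\big(T_{Y^*,j}(X),\ell(F,j)\mid Y^*\big)\Big].
$$

### 4.2 Reading Off the Minimizer

The right side of (4) is linear in $F$, so it can be minimized pointwise. This gives the second part of the main result, proved in Appendix B.2.

**Theorem 3 (Optimality of CAL).** *The risks $R_{\mathrm{CAL}}$ and $R$ have the same minimizers if and only if*

$$
\big|\mathbb E[Z_1Y^*]\big|<\mathbb E[Z_1]. \tag{6}
$$

*This condition holds in each of the following cases:*

*(i) convention (1) holds and $e_++e_-<1$;*

*(ii) $e_+(X)+e_-(X)<1$ almost surely.*

Case (i) is [11, Theorem 3]. The requirements $0<p^*<1$ and $e_++e_-<1$ are explicit in [7] and implicit in [11], and neither can be dropped. If $Y^*$ were constant, the right side of (4) would vanish for every $f$. If $e_++e_-\ge1$, then (6) fails.

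Case (ii) is the noise assumption of [8]. It does not require (1), so CAL can be optimal even when the decoupling (5) fails.

### 4.3 CAL with Estimated Labels

In practice, $Y^*$ is replaced by an estimate $\hat Y\in\{-1,+1\}$ on the same features, with accuracy $\tau:=\mathbb P(\hat Y=Y^*)$. Let $\hat R_{\mathrm{CAL}}$ be (3) with $\mathbf 1(F,\hat Y)$ in place of $\mathbf 1(F,Y^*)$. The following bound is proved in Appendix B.4.

**Theorem 4 (Estimated labels).** *Assume (1), $p^*=0.5$ and $e_++e_-<1$. If the event $\{\hat Y\ne Y^*\}$ is independent of $Z_1$, every minimizer $f$ of $\hat R_{\mathrm{CAL}}$ satisfies*

$$
R(f)\le\frac{(1-\tau)(\epsilon_++\epsilon_-)}{1-e_+-e_-}.
$$

The bound in [11, Theorem 4] is four times larger and is stated without the independence hypothesis. Appendix D.1 shows that it can fail when the estimation errors fall on the noisiest examples. This does not affect Theorems 2 and 3.

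## 5. Conclusions

The CAL risk has the two-term closed form (4). Both the decoupling formula and the Bayes optimality of CAL follow from it, together with their exact conditions. Our analysis concerns population risks, and the statistical error of estimating the covariance terms from a finite sample remains a separate question.

# Appendix

Throughout, $a:=\mathbb E[Z_1]=1-e_+-e_-$ and $b:=\mathbb E[Z_1Y^*]$.

## A. Proof for Lemmas

### A.1 Proof for Lemma 1

For $u,v\in\{-1,+1\}$ we have $\mathbf 1(u,v)=(1-uv)/2$. Hence, for any label $V$,

$$
\mathbb E[\mathbf 1_{\mathrm{PL}}(F,V)]=\tfrac12\big(\mathbb E[F]\,\mathbb E[V]-\mathbb E[FV]\big)=-\tfrac12\operatorname{Cov}(F,V).
$$

Since $F$ is a function of $X$, we may replace $V$ in the covariance by $\mathbb E[V\mid X]$. For $V=\widetilde Y$, this is $1-2e_+(X)$ when $Y^*=+1$ and $2e_-(X)-1$ when $Y^*=-1$. In both cases it equals $Z_1Y^*-Z_2$. ∎

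## B. Proof for Theorems

### B.1 Proof for Theorem 2

Substitute Lemma 1, $\mathbf 1(F,Y^*)=(1-FY^*)/2$ and $\mathbf 1(F,-1)=(1+F)/2$ into (3). The two terms in $Z_2$ cancel, and then so does $\mathbb E[FZ_1Y^*]$:

$$
2R_{\mathrm{CAL}}(f)=\operatorname{Cov}(Z_1,FY^*)-\operatorname{Cov}(F,Z_1Y^*)=b\,\mathbb E[F]-a\,\mathbb E[FY^*].
$$

This is (4). By (3) and Lemma 1, Eq. (5) asserts that the same quantity equals $-a\operatorname{Cov}(F,Y^*)$. That holds for every $f$ if $b=a\,\mathbb E[Y^*]$, which is (2) and follows from (1). Taking $f\equiv1$ shows that (2) is also necessary. ∎

### B.2 Proof for Theorem 3

By (4),

$$
2R_{\mathrm{CAL}}(f)=-\mathbb E\big[F\,(aY^*-b)\big].
$$

So $f$ is a minimizer exactly when, almost surely, $F$ has the sign of $aY^*-b$ wherever the latter is nonzero. Since both classes occur, this prescribes $F=Y^*$ if and only if $a-b>0>-a-b$, which is (6).

In case (i), $a>0$ and (2) gives $|b|=a\,|\mathbb E[Y^*]|<a$. In case (ii), $a\pm b=\mathbb E[Z_1(1\pm Y^*)]>0$. ∎

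This completes the proof of the main result.

### B.3 Proof for Theorem 1

Put $U:=(Y^*-F)/2=Y^*\,\mathbf 1(F,Y^*)$, $\mu:=\mathbb E[U]$ and $\Delta_\pm:=e_\pm(X)-e_\pm$. The peer risk of $f$ is at most that of $f^*$, so Lemma 1 gives $\operatorname{Cov}(U,Z_1Y^*-Z_2)\le0$. Expand

$$
Z_1Y^*-Z_2=aY^*-(1+Y^*)\Delta_++(1-Y^*)\Delta_--(e_+-e_-).
$$

Since $\mathbb E[\Delta_\pm]=0$,

$$
\operatorname{Cov}\big(U,(1\pm Y^*)\Delta_\pm\big)=\mathbb E\big[\big((U-\mu)(1\pm Y^*)+2\mu\big)\Delta_\pm\big].
$$

The factor multiplying $\Delta_\pm$ equals either $2U$ or $2\mu$, so this covariance has absolute value at most $2\epsilon_\pm$. Therefore $a\operatorname{Cov}(U,Y^*)\le2(\epsilon_++\epsilon_-)$. Also $|\mu|\le R(f)$, so

$$
\operatorname{Cov}(U,Y^*)=R(f)-\mu\,\mathbb E[Y^*]\ge R(f)-2|p^*-0.5|\,R(f).
$$

Combining the two inequalities and dividing by $a>0$ gives the claim. ∎

### B.4 Proof for Theorem 4

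Put $M:=\mathbf 1(F,Y^*)$ and $B:=\mathbf 1(\hat Y,Y^*)$, so that $\mathbf 1(F,\hat Y)=M+B-2MB$. By (2) and $p^*=0.5$ we have $b=0$, and (4) becomes $R_{\mathrm{CAL}}(f)=a\,\mathbb E[M]-a/2$. Since $\hat R_{\mathrm{CAL}}(f)=R_{\mathrm{CAL}}(f)+\operatorname{Cov}(Z_1,2MB-B)$,

$$
\hat R_{\mathrm{CAL}}(f)-\hat R_{\mathrm{CAL}}(f^*)=\mathbb E\big[M\big(a+2B(Z_1-a)\big)\big]. \tag{7}
$$

For a minimizer $f$, this is at most zero. Hence

$$
a\,R(f)\le2\,\mathbb E\big[B\max(a-Z_1,0)\big]=(1-\tau)\,\mathbb E|Z_1-a|\le(1-\tau)(\epsilon_++\epsilon_-).
$$

The equality uses the independence of $B$ and $Z_1$, together with $\mathbb E[Z_1-a]=0$. ∎

## C. Proof for Corollaries

### C.1 Proof for Corollary 1

Write $L_j:=\ell(F,j)$. For any label $V$ we have $\ell(F,V)=\sum_j\mathbf 1\{V=j\}L_j$, and thus

$$
\mathbb E[\ell_{\mathrm{PL}}(F,V)]=\sum_j\operatorname{Cov}(\mathbf 1\{V=j\},L_j). \tag{8}
$$

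Condition on $X$, and then apply the law of total covariance given $Y^*$ (see, e.g., [5]):

$$
\begin{aligned}
\operatorname{Cov}(\mathbf 1\{\widetilde Y=j\},L_j)&=\operatorname{Cov}(T_{Y^*,j}(X),L_j)\\
&=\operatorname{Cov}(T_{Y^*,j},L_j)+\mathbb E\big[\operatorname{Cov}(T_{Y^*,j}(X),L_j\mid Y^*)\big].
\end{aligned}
$$

The rows of $T$ sum to one, so $T_{Y^*,j}=e_j+\big(1-\sum_ie_i\big)\mathbf 1\{Y^*=j\}$. Substitute this, sum over $j$, and use (8) for $V=\widetilde Y$ and $V=Y^*$. ∎

## D. More Discussions

### D.1 Overall Accuracy Does Not Suffice in Theorem 4

Let $X=(Y^*,S)$, where $Y^*$ is uniform on $\{-1,+1\}$ and $S$ is an independent Bernoulli variable with mean $0.1$. Set $e_+(X)=e_-(X)=0.4S$, and let $\hat Y\ne Y^*$ exactly when $S=1$. Then (1) holds, $p^*=0.5$, $\tau=0.9$ and $a=0.92$, and we may take $\epsilon_\pm=0.072$.

Eq. (7) was derived without independence, so it applies here. Its weight $a+2B(Z_1-a)$ equals $0.92$ when $S=0$ and $-0.52$ when $S=1$. The minimizer of $\hat R_{\mathrm{CAL}}$ therefore errs exactly when $S=1$, and its risk is $0.1$. This exceeds the bound stated in [11, Theorem 4], which is

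$$
\frac{4(1-\tau)(\epsilon_++\epsilon_-)}{1-e_+-e_-}=\frac{0.0576}{0.92}<0.063.
$$
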